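\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\rr}{\mathbb R}
\newcommand{\ee}{\mathbb E}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{theorem}{section}

\title{Why Can Selling Every Good Hurt Buyers?\\ Short Proofs for the Disclosure Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a game in which buyers verifiably disclose information to a revenue-maximizing seller. Halpern, Kehne, and Tucker-Foltz showed that, with multiple buyers or multiple goods, there are independent priors under which every pure-strategy equilibrium that always sells all goods yields less buyer surplus than no disclosure, and zero surplus if there are multiple goods. Their proof is a computer enumeration, carried out for one buyer with two goods and for two buyers with one good. We replace each enumeration by an argument of a few paragraphs. A third short argument completes the proof for every number of buyers and goods in the theorem's range. We also give a two-paragraph proof of their other main result: with two independent uniform $[0,1]$ buyers who partition their values into intervals, efficiency forces zero buyer surplus.
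\end{abstract}

\section{Introduction}\label{secIntro}

A seller who maximizes revenue will often keep a good that somebody would like to buy. Hard evidence offers a remedy, since a buyer who is priced out can prove that their value is low and be served after all. With one buyer and one good, \citet*{ali} show that this remedy costs nothing: any pure-strategy equilibrium can be made efficient without changing the payoff of any buyer type.

\citet*{hkt} discovered that larger markets behave differently. For some priors, every pure-strategy equilibrium in which all goods are always sold gives the buyers less total surplus than they would get by staying silent. Their examples were found by random search and then simplified. To verify them, the authors enumerate the partitions of the type spaces and solve a linear program for each resulting posterior. There are $15$ partitions for two goods and $25$ ordered pairs of partitions for two buyers. This leads us to ask,

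\begin{quote}
\emph{``Is there a reason for the impossibility that can be checked by hand?''}
\end{quote}

In Section~\ref{secUniform} we warm up with their theorem on two uniform buyers who disclose intervals (Theorem~\ref{thmUniform}). One observation replaces the five cases of the original proof: efficiency makes virtual values monotone across the whole type space.

In Section~\ref{secGeneral} we prove the general impossibility theorem (Theorem~\ref{thmGeneral}). We choose the priors so that no linear program has to be solved.
\begin{itemize}
\item With one buyer and multiple goods, we never determine the seller's optimal menu. One menu shows that silence leaves the buyer some surplus. Two comparisons with posted prices show that the seller sells everything only after learning the buyer's exact type.
\item With one good and multiple i.i.d.\ buyers, surplus equals four times the probability of a single event. If the good is always sold, that event loses a profile of values.
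\end{itemize}
These two arguments include both settings examined in~\citep{hkt}. The statement of the theorem also covers markets with multiple buyers \emph{and} multiple goods, for which no example is given there. We supply one in Section~\ref{subBoth}.

\subsection{Related work}

The closest work is that of \citet*{hkt}, to whom both theorems are due. We know of no other proofs of them. Our first two priors have the same shapes as theirs: a product of two two-point distributions, sold through a menu containing a lottery, and an i.i.d.\ three-point distribution. They also identified the effect behind the second example, namely that a buyer who reveals a low value gives the seller an outside option. Our contribution is the choice of priors and the arguments that remove the enumeration. For auctions of one good we use the virtual values of \citet{myerson}, whose finite-support form appears in~\citep{elkind}.

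A neighboring literature lets an intermediary inform the seller. For one buyer and one good, \citet*{bbm} show that trade can be made efficient with all of the gain going to the buyer. \citet*{hs} characterize when this survives with multiple products. \citet*{abmw} give instances with two non-identical buyers in which always serving the highest-value buyer destroys almost all buyer surplus. That requirement is stronger than always selling the good, which is all that Theorem~\ref{thmGeneral} assumes. \citet*{akz} give conditions under which a single sender's disclosure equilibria approximate everything an intermediary can achieve. Our proofs use none of these results.

\section{Model}\label{secModel}

We work in the disclosure game of~\citep{hkt}. A seller has $m$ goods and no costs. There are $\ell$ buyers with additive values and quasilinear utilities, and their types in $\rr_{\geq 0}^m$ are drawn independently from commonly known distributions. Play has two stages.
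\begin{enumerate}
\item The buyers simultaneously and publicly announce sets that contain their true types.
\item The seller runs a mechanism that maximizes expected revenue given these announcements. With one good, this is a Myerson auction.
\end{enumerate}
\emph{Buyer surplus} is the expected sum of the buyers' utilities. An equilibrium is \emph{efficient} if each good always goes to a buyer who values it most.

\subsection{Cells and subgames}\label{subCells}

A pure strategy divides the support of a buyer's type into \emph{cells}, where two types share a cell if they send the same message. Each message profile on the equilibrium path identifies a cell $C_j$ for every buyer $j$. In the resulting \emph{subgame}, the posterior is the prior conditioned on $C_1 \times \dots \times C_\ell$, so the buyers remain independent. Without disclosure, each buyer has just one cell. The only property of equilibrium that we need is that the seller's mechanism is optimal in each of these subgames.

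Fix a subgame. By the revelation principle, we may assume that each buyer $j$ truthfully reports a type in $C_j$. Let $q_j(t) \in [0,1]^m$ and $u_j(t)$ be the expected allocation and utility of type $t$. Individual rationality and incentive compatibility say that
\begin{equation}\label{eqIC}
u_j(t) \geq 0 \qquad\text{and}\qquad u_j(t') \geq u_j(t) + (t'-t)\cdot q_j(t) \qquad\text{for all } t,t' \in C_j.
\end{equation}
We write $R$, $W$, and $U$ for expected revenue, welfare, and buyer surplus, so that $R = W-U$.

Our bounds on arbitrary mechanisms use no incentive constraints beyond~\eqref{eqIC}. The mechanisms we construct have nonnegative payments, and they are truthful and individually rational for every fixed profile of the other buyers' reports. The proofs therefore apply whether these constraints are imposed in expectation or profile by profile, and however the seller chooses among optimal mechanisms.

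\section{Interval disclosure with two uniform buyers}\label{secUniform}

Suppose there is one good, and buyers $A$ and $B$ have independent values that are uniform on $[0,1]$. If buyer $j$'s value $v$ lies in a cell that is an interval with right endpoint $b$, then its virtual value is $\phi_j(v) = 2v-b$. This formula includes singleton cells, where $\phi_j(v)=v$. In a Myerson auction, the winner's virtual value is almost surely nonnegative and at least that of the other buyer~\citep{myerson}.

\begin{theorem}[\citealp{hkt}, Theorem 3.4]\label{thmUniform}
In this setting, every efficient pure-strategy equilibrium whose cells are intervals has zero buyer surplus.
\end{theorem}

\begin{proof}
By efficiency, almost every pair $(x,y)$ of values satisfies
\[
x>y \implies \phi_A(x) \geq \max\{0,\phi_B(y)\}, \qquad x<y \implies \phi_A(x) \leq \phi_B(y).
\]
Let $G$ be the full-measure set of $x \in (0,1)$ for which this holds for almost every $y$. Then $\phi_A$ is nonnegative on $G$. It is also nondecreasing on $G$, because between any $x<x'$ in $G$ there is a $y$ with $\phi_A(x) \leq \phi_B(y) \leq \phi_A(x')$.

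Suppose that $A$ has a cell with endpoints $a<b$. We claim that $\phi_A \geq a$ on $G \cap (a,b)$. If $a=0$, this is nonnegativity. Otherwise, the cell of any $x<a$ ends at or before $a$, so $\phi_A(x) \geq 2x-a$, and the claim follows by letting $x$ increase to $a$ in $G$. But $\phi_A(x) = 2x-b<a$ throughout $(a,\frac{a+b}{2})$, a contradiction. So all cells of $A$ are singletons, and by symmetry so are those of $B$. The seller thus learns both values and leaves no surplus.
\end{proof}

\section{The general impossibility theorem}\label{secGeneral}

We now turn to the main theorem, which places no restriction on the cells.

\begin{theorem}[\citealp{hkt}, Theorem 4.1]\label{thmGeneral}
For all positive integers $(\ell,m) \neq (1,1)$, there is a prior over additive valuations of $\ell$ buyers for $m$ goods such that:
\begin{itemize}
\item All $\ell m$ values are mutually independent.
\item Every pure-strategy equilibrium that always sells all goods has strictly less buyer surplus than there is without disclosure.
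\item If $m \geq 2$, every such equilibrium has zero buyer surplus.
\end{itemize}
\end{theorem}

As in the original examples, the buyers are identically distributed when $m=1$, and the goods are not identically distributed when $m \geq 2$. We first recall a standard tool, which is needed only for $m=1$.

\subsection{Optimal auctions over discrete distributions}\label{subMyerson}

Consider a subgame with one good and finite cells. For $v \in C_j$, let $v^+$ be the next larger element of $C_j$, or $v^+=v$ if there is none. The virtual value of $v$ is
\[
\phi_j(v) := v-(v^+-v)\,\frac{\Pr[v_j>v]}{\Pr[v_j=v]},
\]
where $v_j$ is buyer $j$'s value and probabilities are taken under the posterior.

\begin{lemma}[\citealp{myerson,elkind}]\label{lemMyerson}
Suppose that every $\phi_j$ is increasing. Then every optimal mechanism sells only to a buyer whose virtual value is largest and nonnegative, and sells whenever some virtual value is positive. Its buyer surplus is
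\[
U = \sum_j \ee\big[(v_j-\phi_j(v_j))\,q_j(v_j)\big].
\]
\end{lemma}

\begin{proof}
Chaining~\eqref{eqIC} gives $u_j(w) \geq \sum_{v \in C_j,\, v<w}(v^+-v)\,q_j(v)$. Averaging over $w$ and summing over $j$ shows that $U$ is at least the displayed sum. Hence
\[
R = W-U \leq \sum_j \ee[\phi_j(v_j)\,q_j(v_j)] \leq \ee\big[\max\{0,\phi_1(v_1),\dots,\phi_\ell(v_\ell)\}\big].
\]
Now sell to the buyer with the largest nonnegative virtual value, breaking ties by index, and charge the smallest value in their cell with which they would still win. This mechanism is truthful and makes all of these inequalities tight. They must therefore be tight for every optimal mechanism.
\end{proof}

\subsection{Multiple goods}\label{subGoods}

Suppose there is \textbf{one buyer} and there are \textbf{at least two goods}. Fix any $K \geq 50$. The buyer's values $X$ and $Y$ for goods 1 and 2 are independent, with
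\[
\Pr[X=K]=\tfrac14, \qquad \Pr[X=2K]=\tfrac34, \qquad \Pr[Y=5]=\Pr[Y=12]=\tfrac12.
\]
Any further goods have value zero and can be ignored.

\paragraph{Without disclosure, surplus is positive.}
A mechanism with zero surplus never gives a good to a type with the lower value for it. Otherwise, by~\eqref{eqIC}, the type that differs only in having the higher value would get positive utility. Such a mechanism therefore earns at most $\frac34 \cdot 2K+\frac12 \cdot 12 = \frac32K+6$.

The seller can do better by offering two options. The \emph{bundle} of both goods costs $2K+5$. The \emph{lottery} costs $19$, and it delivers good 2 for sure and good 1 with probability $7/K$. Each purchase below is a best choice for its type.
\begin{center}
\begin{tabular}{c|c|c|c|c}
Type & Probability & Bundle utility & Lottery utility & Purchase \\\hline
$(K,5)$ & $1/8$ & $-K$ & $-7$ & nothing \\
$(K,12)$ & $1/8$ & $7-K$ & $0$ & lottery \\
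$(2K,5)$ & $3/8$ & $0$ & $0$ & bundle \\
$(2K,12)$ & $3/8$ & $7$ & $7$ & bundle
\end{tabular}
\end{center}
The revenue is $\frac34(2K+5)+\frac{19}{8} = \frac32K+6+\frac18$. So every optimal mechanism leaves positive surplus.

\paragraph{If everything is sold, surplus is zero.}
Consider a cell in which every type receives both goods. By~\eqref{eqIC}, all of its types pay the same price, which is at most the smallest $X+Y$ in the cell.

If both values of $X$ occur in the cell, this price is at most $K+12$. But then $X=2K$ has posterior probability at least $\frac35$, so pricing the bundle at $2K+5$ earns at least $\frac65K+3>K+12$. If instead the cell is $\{(x,5),(x,12)\}$, the price is at most $x+5$, whereas pricing the goods separately at $x$ and $12$ earns $x+6$. Both cases contradict optimality. Every cell is therefore a singleton, and the seller extracts the buyer's full value.

\subsection{Multiple buyers}\label{subBuyers}

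Next suppose there is \textbf{one good} and there are \textbf{at least two buyers}. Let their values be independent and uniform on $\{2,5,9\}$. Virtual values are increasing in every possible cell, so Lemma~\ref{lemMyerson} applies in every subgame:
\begin{center}
\begin{tabular}{c|c|c|c}
Cell & $\phi(2)$ & $\phi(5)$ & $\phi(9)$ \\\hline
$\{2,5,9\}$ & $-4$ & $1$ & $9$ \\
$\{2,5\}$ & $-1$ & $5$ & \\
$\{2,9\}$ & $-5$ & & $9$ \\
$\{5,9\}$ & & $1$ & $9$ \\
singletons & $2$ & $5$ & $9$
\end{tabular}
\end{center}

Call a buyer a \emph{pooled $5$} if their value is $5$ and their cell contains $9$. A pooled $5$ has $v-\phi(v)=4$, and every other buyer with nonnegative virtual value has $v-\phi(v)=0$. Averaging Lemma~\ref{lemMyerson} over subgames, we find that ex ante buyer surplus is
\[
4\Pr[\text{a pooled $5$ wins}].
\]
A pooled $5$ can win only when the highest value is $5$. Without disclosure, one wins at every such profile.

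Now suppose that the good is always sold. It is then sold when all values are $2$, so some buyer $j$ has $\{2\}$ as a cell. Consider the profile at which $j$ has value $2$ and everyone else has value $5$. The highest value is $5$, yet no pooled $5$ wins, since its virtual value of $1$ loses to $j$'s virtual value of $2$. Buyer surplus is thus lower than without disclosure, by at least $4 \cdot 3^{-\ell}$.

\subsection{Multiple goods and multiple buyers}\label{subBoth}

Finally, suppose that $\ell,m \geq 2$. We cannot just add buyers who value nothing to the example of Section~\ref{subGoods}. The seller could hand them the leftovers, and everything would be sold even without disclosure.

Instead, give buyer 1 the prior of Section~\ref{subGoods} with $K := 25 \cdot 7^{\ell}$. Each other buyer values good 1 at an independent copy of $X$, and all other goods at zero. Call a buyer \emph{low} or \emph{high} according to whether their value for good 1 is $K$ or $2K$.

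\paragraph{Without disclosure, surplus is positive.}
As before, a mechanism with zero surplus earns at most $2K\Pr[\text{some buyer is high}]+6$. The seller can instead offer good 1 to buyers $2,\dots,\ell$ in turn at price $2K$. If one accepts, buyer 1 is offered good 2 at price $12$. If none accepts, buyer 1 is offered the menu of Section~\ref{subGoods}. This beats the bound by $\frac18 \cdot 4^{1-\ell}$.

\paragraph{If everything is sold, surplus is zero.}
Fix a subgame and an optimal mechanism that always sells good 1. All probabilities below refer to this subgame. Call a buyer \emph{exposed} if every type in their cell is low. Call a type $(x,5) \in C_1$ \emph{blocked} if $C_1$ contains some $(x',12)$ with $x' \geq x$. We compare with the following benchmark, which charges buyers their reported values for whatever they receive.
\begin{itemize}
\item Good 1 goes to the high buyer of smallest index. If nobody is high, it goes to the exposed buyer of smallest index, if there is one.
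\item Good 2 goes to buyer 1 unless their type is blocked.
\end{itemize}
The benchmark is truthful. A profitable lie would have to obtain some good for less than its true value. Good 1 is sold at price $K$ only to exposed buyers, who value it at $K$. If type $(x',12)$ obtains good 2 by reporting an unblocked type $(x,5)$, then $x'=K$ and $x=2K$. That report also wins good 1 at price $2K$, for a net utility of $7-K<0$.

Let $p$ be the probability that the benchmark leaves good 1 unsold, and let $z$ be the probability that the optimal mechanism gives good 2 to a blocked type of buyer 1. The benchmark collects the highest value for good 1, except on an event of probability $p$ where that value is $K$. It also collects $Y$ from every unblocked type. Its revenue is thus at least $W-Kp-5z$, where $W$ is the welfare of the optimal mechanism. Since it cannot earn more than $W-U$, we have
\begin{equation}\label{eqBenchmark}
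U \leq Kp+5z.
\end{equation}

We claim that $p=0$. Otherwise every cell contains both low and high types, so $\frac17 \leq \Pr[j\text{ is low}] \leq \frac25$ for every $j$, and $p = \Pr[\text{all are low}] \geq 7^{-\ell}$. Let $s_j$ be the probability that the optimal mechanism gives good 1 to $j$, given that $j$ is low. Averaging~\eqref{eqIC} over the low types shows that every high type of buyer $j$ has utility at least $Ks_j$, or at least $Ks_1-7$ when $j=1$. Hence
\[
U+7 \geq K\sum_j \Pr[j\text{ is high}]\,s_j \geq \tfrac32K\sum_j \Pr[j\text{ is low}]\,s_j \geq \tfrac32Kp,
\]
where the last step holds because good 1 is sold even when all buyers are low. Together with~\eqref{eqBenchmark} and $z \leq 1$, this gives $Kp \leq 24$. But $Kp \geq 25$ by the choice of $K$, which proves the claim.

So $U \leq 5z$, and we are done if no type is blocked. Otherwise, let $t^* = (x^*,12) \in C_1$ have $x^*$ as large as possible. The blocked types are the $(x,5) \in C_1$ with $x \leq x^*$, so their total probability is at most $\frac43\Pr[t^*]$. By~\eqref{eqIC}, each of them receives good 2 with probability at most $u_1(t^*)/7$. Therefore
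\[
U \leq 5z \leq \tfrac{20}{21}\Pr[t^*]\,u_1(t^*) \leq \tfrac{20}{21}\,U,
\]
and $U=0$. Theorem~\ref{thmGeneral} is now proved for all $(\ell,m) \neq (1,1)$. \qed

\section{Conclusion}\label{secConclusion}

Why can selling every good hurt buyers? In our example with one buyer, the seller is willing to sell everything only when no uncertainty remains, and then there is no information rent. In our example with one good, the good is always sold only if some buyer reveals the lowest value. The seller then prefers that buyer to the very types whose service would create rents.

Our arguments rely on pure strategies, which make every posterior a restriction of the prior to a product of cells. They say nothing about the mixed-strategy equilibria that \citet*{hkt} ask about. Our multi-good priors also put the two goods on different scales, and it would be interesting to know how much of Theorem~\ref{thmGeneral} holds when the goods are identically distributed.

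\end{document}
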